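# Randomized model reduction of linear quadratic-output systems beyond the Kolmogorov barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave-like linear system with a quadratic output may have no reduced model that is accurate for all inputs at once. We show that this obstruction is overcome by reduced models with random, time-varying coefficients. Errors are measured in root mean square, at each time and for each input chosen independently of the random draw. There are three main results.

First, let the system be asymptotically stable, and let its output be an energy, that is, a positive definite quadratic form that free motion does not increase. We construct a periodic linear quadratic-output model, with scheduled state resets, of order $O(\varepsilon^{-2}\log^5(\kappa/\varepsilon))$. Its error at every $t\ge0$ is at most $\varepsilon$ times the peak energy up to $t$. The order depends on the system only through $\kappa$, the product of its largest dissipation rate and its half-life.

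Second, consider arbitrary quadratic outputs bounded by an energy, on a finite horizon, with the error measured against the peak supplied energy. For systems with $n$ states and small $\varepsilon$, the optimal worst-case order of a random model with a linear state equation is $\Theta(\min\{n,\sqrt n/\varepsilon\})$.

Third, randomness and time variation are both necessary. For one single-input energy output, every continuous deterministic model needs $n$ states, and on long horizons every random model with a time-invariant linear state equation needs $n/4$.

## 1. Introduction

Model-order reduction replaces a large dynamical system by a small one that is cheaper to simulate. Classical methods succeed when the Hankel singular values, or the related Kolmogorov widths, decay quickly [26]. For transport and wave problems they decay slowly [11]. This is known as the Kolmogorov barrier, and it has motivated much work on nonlinear reduced models [19].

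We study linear quadratic-output (LQO) systems

$$
\mathcal G:\qquad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=c^{\mathsf T}x(t)+x(t)^{\mathsf T}Mx(t), \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $c\in\mathbb R^n$ and $M=M^{\mathsf T}$. A nonsingular mass matrix can be absorbed into $A$ and $B$. Typical outputs are the Hamiltonian of a port-Hamiltonian system [14], mean squared displacements, variances and quadratic costs.

Methods for reducing (1.1) include balanced truncation [3], energy matching [14] and $\mathcal H_\infty$ optimization [13]. Reiter, Gosea, Pontes Duff and Gugercin [22] show that $\mathcal H_2$-optimal reduced models $\widetilde{\mathcal G}$ with simple poles are multivariate rational interpolants. Related $\mathcal H_2$ results appear in [9, 23, 28]. The $\mathcal H_2$ norm is used because of the output bound [3]

$$
|y(t)-\tilde y(t)|\le\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\big(\|u\|_{\mathcal L_2}^2+\|u\|_{\mathcal L_2}^4\big)^{1/2}. \tag{1.2}
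$$

The underlying goal is thus a small output error at each time. All of these methods seek one model that achieves it for every input. For some systems this requires all $n$ states, even if the reduced dynamics are nonlinear.

We ask instead for a *distribution* of reduced models that is accurate for each input. Quadratic outputs suggest this question, because a few random linear measurements estimate a squared norm in any dimension [1, 15]. The difficulty is that a fixed random projection of $x(t)$ satisfies no closed state equation. Our approach is to measure the signal that the system has dissipated in the past, together with the signal it would dissipate if the input were switched off. Random measurements of this signal do satisfy closed state equations.

After the preliminaries in Section 2, Theorem 3.2 approximates any energy output on a finite horizon by an average of three-state models. Corollary 3.3 does the same for the time integral of any positive semidefinite quadratic output of an asymptotically stable system. The principal result, Theorem 3.4, holds for all times and bounds the error by a fraction of the peak energy. Theorem 3.5 treats arbitrary outputs. It implies that $r$ additional random states multiply the bound (1.2) by $O(r^{-1/2})$, in root mean square (Corollary 3.6). Section 4 gives lower bounds, Section 5 discusses computation, and Section 6 concludes.

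The table lists worst-case orders over systems with an even number $n$ of states. It assumes a sufficiently long horizon $T$ and a small error $\varepsilon$ relative to the peak supplied energy. Here $L=\log(64\max\{\nu T,1\}/\varepsilon^3)$, and $\nu$ is the largest dissipation rate.

| Reduced model | Energy output | Quadratic output bounded by the energy |
|---|---|---|
| Deterministic and continuous, possibly nonlinear | $n$ | $n$ |
| Random, time-invariant linear state equation | $\Theta(n)$ | $\Theta(n)$ |
| Random, time-varying linear state equation | $O(L^2/\varepsilon^2)$ | $\Theta(\min\{n,\sqrt n/\varepsilon\})$ |

Several ingredients are known. Randomization has been used to accelerate the construction and evaluation of projection-based models [2, 12], whose accuracy remains tied to their approximation spaces. Random adjoint solutions estimate error norms at a fixed final time [5] and in parametric problems [24]. Sliding-window sketches [7] treat what amounts to the energy of a discrete delay line, using data-dependent memory management.

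The embedding in Section 2.3 comes from dilation theory [25]. Sampling the Fourier expansion of a step function is used in quantum phase estimation [16], and the dyadic bookkeeping in Appendix A follows [4]. The estimator in Theorem 3.5 is a dynamical version of Monte Carlo approximation [17] and of the $\sqrt n$-size descriptions of a fixed vector in [10, 21]. The lower bounds use techniques from [8, 18, 20]. To our knowledge, neither the reduced models constructed here nor the separations in the table were previously known.

## 2. Mathematical background and preliminaries

Throughout, inputs are locally integrable, $i$ is the imaginary unit, and $C$ denotes an absolute constant. For a random variable $X$ we write $\|X\|_{\rm rms}=(\mathbb E|X|^2)^{1/2}$.

### 2.1. Energy coordinates

An *energy* of (1.1) is a form $x^{\mathsf T}Qx$ with $Q\succ0$ and $A^{\mathsf T}Q+QA\preceq0$. Every asymptotically stable system has one. We fix an energy and choose coordinates in which $Q=I$. Then, for some $D\in\mathbb R^{d\times n}$,

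$$
A+A^{\mathsf T}=-D^{\mathsf T}D,\qquad \nu:=\|D\|_2^2. \tag{2.1}
$$

The system is *lossless* if $\nu=0$. The stored, dissipated and supplied energies are

$$
H(t)=\|x(t)\|^2,\qquad J(t)=\int_0^t\|Dx\|^2\,d\tau,\qquad S(t)=H(t)+J(t)=2\int_0^tx^{\mathsf T}Bu\,d\tau .
$$

Let $\bar H(t)$ and $\bar S(t)$ be the maxima of $H$ and $S$ on $[0,t]$. Then $\bar H\le\bar S$, with equality for lossless systems.

### 2.2. Random reduced models

**Definition 2.1.** A *random LQO model* of order $r\ge1$ is a system

$$
\dot z=\widetilde A(t)z+\widetilde B(t)u,\quad z(0)=0\in\mathbb R^r,\qquad \tilde y=\tilde c(t)^{\mathsf T}z+z^{\mathsf T}\widetilde M(t)z,
$$

whose piecewise continuous coefficients are drawn once, from a distribution that does not depend on $u$. It has *resets* if prescribed components of $z$ are also set to zero at a prescribed discrete set of times.

A *linear-state model* has such a state equation, possibly with resets, and an arbitrary random measurable output map $\tilde y=h(t,z)$.

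A model is *$\varepsilon$-accurate on $[0,T]$* if

$$
\|y(t)-\tilde y(t)\|_{\rm rms}\le\varepsilon\bar S(t)\qquad\text{for every input }u\text{ and every }t\in[0,T].
$$

Our upper bounds use random LQO models. The lower bounds for random models hold for the larger class of linear-state models.

### 2.3. The dissipation history

Fix $T>0$. Give the set $[0,T]\cup\{2T\}$ the measure $\lambda$ that is Lebesgue measure on $[0,T]$ and a unit mass at $2T$. Regard the elements of

$$
\mathcal X=\mathcal L_2(0,T;\mathbb R^d)\oplus\mathbb R^n
$$

as functions on this set, with the second component as the value at $2T$. For $s\in[0,T]$ define $O_s:\mathbb R^n\to\mathcal X$ by

$$
(O_s\xi)(\tau)=\mathbf 1_{\tau>s}\,De^{A(\tau-s)}\xi\quad(\tau\le T),\qquad (O_s\xi)(2T)=e^{A(T-s)}\xi .
$$

By (2.1), $\frac{d}{d\tau}\|e^{A\tau}\xi\|^2=-\|De^{A\tau}\xi\|^2$. Hence $O_s$ is an isometry.

The *dissipation history* at time $t$ is $v_t=\int_0^tO_sBu(s)\,ds$. Variation of constants gives

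$$
v_t(\tau)=Dx(\tau)\quad(\tau\le t),\qquad \mathbf 1_{\tau>t}\,v_t=O_tx(t). \tag{2.2}
$$

Consequently

$$
\|\mathbf 1_{\tau>t}v_t\|_{\mathcal X}^2=H(t),\qquad \|\mathbf 1_{\tau\le t}v_t\|_{\mathcal X}^2=J(t),\qquad \|v_t(\tau)\|^2\le\nu\bar H(t)\quad(\tau\le T). \tag{2.3}
$$

### 2.4. Random adjoint solutions

Let $\beta$ be a standard Brownian motion in $\mathbb R^d$, and let $g\sim N(0,I_n)$ be independent of it. Put

$$
\Gamma(v)=\int_0^Tv(\tau)^{\mathsf T}d\beta(\tau)+v(2T)^{\mathsf T}g .
$$

These variables are centered and jointly Gaussian, with $\mathbb E\,\Gamma(v)\Gamma(v')=\langle v,v'\rangle_{\mathcal X}$. Extend $\Gamma$ linearly to complex-valued $v$. For $\eta\in\mathbb R$ define the continuous process

$$
w_\eta(t)=\int_t^Te^{(A^{\mathsf T}+i\eta I)(\tau-t)}D^{\mathsf T}d\beta(\tau)+e^{i\eta(2T-t)}e^{A^{\mathsf T}(T-t)}g. \tag{2.4}
$$

It solves a shifted adjoint equation backward in time, driven by white noise. By construction,

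$$
w_\eta(t)^{\mathsf T}\xi=\Gamma\big(e^{i\eta(\cdot-t)}O_t\xi\big). \tag{2.5}
$$

**Lemma 2.2.** *Let $\zeta_\eta$ solve the scalar equation*

$$
\dot\zeta_\eta=-i\eta\,\zeta_\eta+w_\eta(t)^{\mathsf T}Bu,\qquad\zeta_\eta(0)=0. \tag{2.6}
$$

*For each $u$ and $t\in[0,T]$, almost surely $\zeta_\eta(t)=\Gamma(e^{i\eta(\cdot-t)}v_t)$.*

*Proof.* By (2.5),

$$
\zeta_\eta(t)=\int_0^te^{-i\eta(t-s)}\,\Gamma\big(e^{i\eta(\cdot-s)}O_sBu(s)\big)\,ds .
$$

The two exponentials combine to $e^{i\eta(\cdot-t)}$. Since $\Gamma$ is a bounded linear map into the square-integrable random variables, it commutes with the integral. ∎

## 3. Approximation of linear quadratic-output systems by random reduced models

### 3.1. Energies and quadratic costs on a finite horizon

By (2.3), we must estimate the mass of $v_t$ on one side of a moving point. We do this by sampling frequencies. For $\varepsilon\in(0,1)$ set

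$$
\nu_T=\max\{\nu,1/T\},\quad a=\frac{\varepsilon^2}{16\nu_T},\quad b=\frac{4T}{\varepsilon},\quad L=\log\frac ba=\log\frac{64\nu_TT}{\varepsilon^3},\quad K=\Big\lceil\frac{L^2}{\varepsilon^2}\Big\rceil. \tag{3.1}
$$

Let $\omega>0$ be independent of $\Gamma$, with density

$$
\frac{e^{-a\omega}-e^{-b\omega}}{L\omega}. \tag{3.2}
$$

This has total mass one by Frullani's integral. For $v\in\mathcal X$ define

$$
Y_t^\pm(v)=\frac12\Gamma(v)^2\pm\frac L\pi\,\Gamma(v)\,\operatorname{Im}\Gamma\big(e^{i\omega(\cdot-t)}v\big).
$$

Let $\widehat Y_t^\pm(v)$ be the average of $Y_t^\pm(v)$ over $K$ independent copies of $(\omega,\Gamma)$.

**Lemma 3.1.** *Suppose that $\|v\|_{\mathcal X}^2\le\Lambda$ and that $\|v(\tau)\|^2\le\nu_T\Lambda$ for almost every $\tau\in[0,T]$. Then, for every $t\in[0,T]$,*

$$
\Big\|\widehat Y_t^+(v)-\|\mathbf 1_{\tau>t}v\|_{\mathcal X}^2\Big\|_{\rm rms}\le\varepsilon\Lambda,\qquad
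\Big\|\widehat Y_t^-(v)-\|\mathbf 1_{\tau\le t}v\|_{\mathcal X}^2\Big\|_{\rm rms}\le\varepsilon\Lambda .
$$

*Proof.* Write $Y_t^+(v)=\Gamma(v)\Gamma(\psi v)$, where $\psi(\tau)=\frac12+\frac L\pi\sin(\omega(\tau-t))$. The identity $\int_0^\infty e^{-a\omega}\omega^{-1}\sin(\omega\theta)\,d\omega=\arctan(\theta/a)$ gives

$$
\mathbb E\,Y_t^+(v)=\int\chi(\tau-t)\|v(\tau)\|^2\,d\lambda(\tau),\qquad
\chi(\theta)=\frac12+\frac1\pi\Big(\arctan\frac\theta a-\arctan\frac\theta b\Big).
$$

For $\theta\ne0$,

$$
|\chi(\theta)-\mathbf 1_{\theta>0}|=\frac1\pi\Big(\arctan\frac a{|\theta|}+\arctan\frac{|\theta|}b\Big)\le\frac12 .
$$

Let $\rho=\varepsilon/(4\nu_T)$. Since $\rho<T$, the set $|\tau-t|<\rho$ does not contain $2T$. Its contribution to the bias is therefore at most $\frac12\cdot2\rho\,\nu_T\Lambda=\varepsilon\Lambda/4$. Elsewhere $\rho\le|\tau-t|\le2T$, and the contribution is at most

$$
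\frac1\pi\Big(\frac a\rho+\frac{2T}b\Big)\Lambda=\frac{3\varepsilon}{4\pi}\Lambda\le\frac{\varepsilon\Lambda}4 .
$$

So the bias is at most $\varepsilon\Lambda/2$.

Since $L>4$, we have $|\psi|\le L/2$. Condition on $\omega$, and use the Cauchy–Schwarz inequality and the Gaussian fourth moment. This gives

$$
\mathbb E\,Y_t^+(v)^2\le3\|v\|_{\mathcal X}^2\,\mathbb E\|\psi v\|_{\mathcal X}^2\le\tfrac34L^2\Lambda^2 .
$$

The mean squared error of the average is thus at most $\frac14\varepsilon^2\Lambda^2+\frac34L^2\Lambda^2/K\le\varepsilon^2\Lambda^2$. For $Y_t^-$, replace $\psi$ by $1-\psi$ and $\chi$ by $1-\chi$. ∎

**Theorem 3.2.** *Assume (2.1), and let $T>0$ and $\varepsilon\in(0,1)$. There is a random LQO model of order $3\lceil L^2/\varepsilon^2\rceil$, with $L$ as in (3.1), whose two outputs satisfy*

$$
\|H(t)-\widetilde H(t)\|_{\rm rms}\le\varepsilon\bar S(t),\qquad\|J(t)-\widetilde J(t)\|_{\rm rms}\le\varepsilon\bar S(t)
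$$

*for every input and every $t\in[0,T]$. The model has no resets, and only its input matrix depends on time.*

*Proof.* For each of the $K$ copies of $(\omega,\Gamma)$, run (2.6) with $\eta=0$ and with $\eta=\omega$. This takes the three real states $\zeta_0$, $\operatorname{Re}\zeta_\omega$ and $\operatorname{Im}\zeta_\omega$. Let $\widetilde H$ and $\widetilde J$ be the averages of

$$
\frac12\zeta_0^2+\frac L\pi\zeta_0\operatorname{Im}\zeta_\omega\qquad\text{and}\qquad\frac12\zeta_0^2-\frac L\pi\zeta_0\operatorname{Im}\zeta_\omega .
$$

By Lemma 2.2, these averages equal $\widehat Y_t^\pm(v_t)$. By (2.3), Lemma 3.1 applies with $\Lambda=\bar S(t)$. ∎

The second output covers every positive semidefinite quadratic running cost.

**Corollary 3.3.** *Let $A$ be asymptotically stable, in any coordinates, and let $c=0$ and $M\succeq0$. Let $V(t)$ be the total cost $\int_0^\infty y\,d\tau$ incurred if the input is switched off at time $t$. For $T>0$ and $\varepsilon\in(0,1)$, there is a random LQO model of order at most*

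$$
3\Big\lceil\varepsilon^{-2}\log^2\big(64\,\varepsilon^{-3}\max\{2T|\operatorname{tr}A|,1\}\big)\Big\rceil
$$

*that approximates $\int_0^ty\,d\tau$ with root mean square error at most $\varepsilon\max_{s\le t}V(s)$, for every input and every $t\le T$.*

*Proof.* Let $A^{\mathsf T}Q+QA=-M$. The kernel of $Q$ is $A$-invariant and lies in the kernel of $M$. On the quotient by this kernel, $Q$ defines an energy for which $J(t)=\int_0^ty\,d\tau$ and $S=V$. The eigenvalues of the quotient are among those of $A$, so $\nu\le\operatorname{tr}D^{\mathsf T}D\le2|\operatorname{tr}A|$. Apply Theorem 3.2. ∎

### 3.2. Error relative to the peak energy, for all times

Under persistent forcing, the supplied energy can grow without bound while the stored energy stays bounded. The principal theorem removes both this weakness and the finite horizon.

**Theorem 3.4.** *Assume (2.1), and let $A$ be asymptotically stable. Choose $T_0$ with $\|e^{AT_0}\|_2\le1/2$, and put $\kappa=\nu T_0$. For every $\varepsilon\in(0,1/2]$ there is a random LQO model with resets, of order*

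$$
r\le C\,\varepsilon^{-2}\log^5(\kappa/\varepsilon),
$$

*such that*

$$
\|H(t)-\widetilde H(t)\|_{\rm rms}\le\varepsilon\max_{0\le s\le t}H(s)\qquad\text{for every input and every }t\ge0.
$$

*Its coefficients and reset times are periodic, and each state is reset at least once per period.*

*Proof.* The details are in Appendix A. The idea is that only the part of $v_t$ after time $t$ carries the stored energy, so the earlier part may be altered. We replace it by the dissipation of a trajectory that moves freely, except for logarithmically many jumps to the true state. Each free segment dissipates at most $\bar H(t)$, however much energy the true system has received. If the jump times follow the binary expansion of $t$, then logarithmically many registers suffice to measure the altered history. Two staggered copies of the model cover all $t\ge0$. ∎

The order involves neither $n$ nor $m$, and no decay of singular values is assumed. For a family of discretizations in which $\kappa$ grows at most polynomially with $n$, the order is polylogarithmic in $n$ at fixed $\varepsilon$.

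### 3.3. Arbitrary linear and quadratic outputs

**Theorem 3.5.** *Assume (2.1). For every $T>0$ and every even $r$, there is a random LQO model of order $r$, without resets, such that $\mathbb E\,\tilde y(t)=y(t)$ and*

$$
\|y(t)-\tilde y(t)\|_{\rm rms}\le\frac{2\|c\|}{\sqrt r}\,S(t)^{1/2}+\Big(\frac{3\|M\|_2}{\sqrt r}+\frac{4\|M\|_{\mathsf F}}r\Big)S(t)
$$

*for every input and every $t\le T$. Its state equation does not depend on $c$ or $M$.*

*Proof.* Fix $t$, and write $w=w_0(t)$, $\zeta=\zeta_0(t)$, $x=x(t)$ and $S=S(t)$. By (2.2), (2.3), (2.5) and Lemma 2.2, the pair $(w,\zeta)$ is centered Gaussian, with

$$
\mathbb E\,ww^{\mathsf T}=I,\qquad\mathbb E\,\zeta w=x,\qquad\mathbb E\,\zeta^2=S .
$$

The Gaussian fourth-moment formula gives $\operatorname{Cov}(\zeta w)=SI+xx^{\mathsf T}\preceq2SI$.

Run $r$ independent copies of (2.6) with $\eta=0$. Let $\hat x$ and $\hat x'$ be the averages of $\zeta w$ over the first and the second half of the copies. Set

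$$
\tilde y=c^{\mathsf T}\hat x+\hat x^{\mathsf T}M\hat x' .
$$

This is a linear form plus a quadratic form in the $r$ states. The errors $e=\hat x-x$ and $e'=\hat x'-x$ are independent and centered, with covariance $\Sigma\preceq(4S/r)I$. Hence $\mathbb E(c^{\mathsf T}e)^2\le4S\|c\|^2/r$.

The error of the quadratic part is $e^{\mathsf T}Mx+x^{\mathsf T}Me'+e^{\mathsf T}Me'$. These three terms are centered and uncorrelated, so its variance is

$$
2x^{\mathsf T}M\Sigma Mx+\operatorname{tr}(M\Sigma M\Sigma)\le\Big(\frac{8\|M\|_2^2}r+\frac{16\|M\|_{\mathsf F}^2}{r^2}\Big)S^2 .
$$

The triangle inequality completes the proof. ∎

Suppose that $c=0$ and $\|M\|_2\le1$, so that $|y|\le H$. Then $\|M\|_{\mathsf F}\le\sqrt n$. Using Theorem 3.5 when $\varepsilon\ge n^{-1/2}$, and the full model otherwise, we obtain an $\varepsilon$-accurate model of order

$$
r\le C\min\{n,\sqrt n/\varepsilon\}. \tag{3.3}
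$$

The construction can also correct a given deterministic model, such as one computed by the method of [22].

**Corollary 3.6.** *Let $\mathcal G$ and $\widetilde{\mathcal G}$ be asymptotically stable systems of the form (1.1), let $T>0$, and let $r$ be even. Adding $r$ states to $\widetilde{\mathcal G}$ gives a random LQO model whose root mean square error at every $t\le T$ is at most*

$$
\frac{24}{\sqrt r}\,\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\big(\|u\|_{\mathcal L_2}^2+\|u\|_{\mathcal L_2}^4\big)^{1/2}.
$$

*Proof.* The squared $\mathcal H_2$ norm of (1.1) is $c^{\mathsf T}Pc+\operatorname{tr}(PMPM)$, where $P$ is the reachability Gramian [3, 23]. Let $(A,B,c,M)$ now realize the reachable part of $\mathcal G-\widetilde{\mathcal G}$ with $P=I$. Then (2.1) holds with $D=B^{\mathsf T}$, and the squared $\mathcal H_2$ error is $\|c\|^2+\|M\|_{\mathsf F}^2$.

By the Cauchy–Schwarz inequality, $S\le2J^{1/2}\|u\|_{\mathcal L_2}\le2S^{1/2}\|u\|_{\mathcal L_2}$. Thus $S\le4\|u\|_{\mathcal L_2}^2$. Theorem 3.5 therefore approximates the error system to within

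$$
r^{-1/2}\big(4\|c\|\,\|u\|_{\mathcal L_2}+24\|M\|_{\mathsf F}\|u\|_{\mathcal L_2}^2\big).
$$

Add this approximation to the output of $\widetilde{\mathcal G}$, and apply Cauchy–Schwarz once more. ∎

## 4. Lower bounds on the reduced order

For distinct positive integers $\omega_1,\dots,\omega_k$, consider the lossless system

$$
\dot x_j=i\omega_jx_j+u,\qquad j=1,\dots,k. \tag{4.1}
$$

It has one real input and the state space $\mathbb C^k\cong\mathbb R^{2k}$. With $\omega_j=j$, it is a modal truncation of a vibrating string.

For $\xi\in\mathbb C^k$, let $u_\xi(t)=\pi^{-1}\operatorname{Re}\sum_j\xi_je^{i\omega_jt}$ on $[0,2\pi]$, and let $u_\xi=0$ elsewhere. Orthogonality and Bessel's inequality show that the response satisfies

$$
x(2\pi)=\xi,\qquad\|x(t)\|^2\le\pi\|u_\xi\|_{\mathcal L_2}^2=\|\xi\|^2\quad\text{for all }t. \tag{4.2}
$$

A *continuous deterministic model* of order $r$ is one whose state $z(t)\in\mathbb R^r$ depends continuously on the past input in $\mathcal L_2$, and determines the future output together with the future input. It may be nonlinear and time-varying.

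**Theorem 4.1.** *There are absolute constants $c_0,\varepsilon_0>0$ for which the following statements hold.*

**(a)** *Consider the energy of (4.1), with $\omega_j=j$ and $n=2k$. Every continuous deterministic model that is $\varepsilon$-accurate on $[0,4\pi]$, with $\varepsilon<1/2$, has order $r\ge n$.*

**(b)** *For the same system and output, let $T\ge Cn^{5/2}$. Every linear-state model without resets whose random matrices $\widetilde A,\widetilde B$ are constant in time, and which is $\varepsilon_0$-accurate on $[0,T]$, has order $r\ge n/4$.*

**(c)** *For every $n\ge2$ there is a system (4.1) with at most $n$ real states, and an output with $c=0$ and $\|M\|_2=1$, with the following property. For $\varepsilon\le\varepsilon_0$, every linear-state model that is $\varepsilon$-accurate on $[0,4\pi]$ has order*

$$
r\ge c_0\min\{n,\sqrt n/\varepsilon\}.
$$

*For the energy of the same system, $r\ge c_0\min\{n,\varepsilon^{-2}\}$.*

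**(d)** *For every power of two $N$ there are an asymptotically stable multi-input system satisfying (2.1) and a horizon $T$, with $\nu T\le CN^5$ and $\kappa\le CN^5$, with the following property. Every linear-state model of the energy that is $\varepsilon_0$-accurate on $[0,T]$ has order $r\ge\frac18\log_2N$.*

*Proof.* To prove (a), suppose that $r<n$. By the Borsuk–Ulam theorem, there is a unit vector $\xi$ for which $u_\xi$ and $-u_\xi$ produce the same reduced state at time $2\pi$. Continue both inputs by $u_\xi(t-2\pi)$. The two reduced outputs at time $4\pi$ then agree. By (4.2), the true energies are $4$ and $0$, and $\bar S\le4$ in both cases. Thus $4\le8\varepsilon$, a contradiction.

Parts (b)–(d) are proved in Appendix B. In each case we apply random inputs that an accurate model must tell apart, and bound what $r$ linear measurements reveal about them. ∎

For the system in (a) and (b), Theorem 3.2 gives order $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ for all $n$ and $T$. Part (c) shows that (3.3) is optimal. Parts (c) and (d) show that neither the factor $\varepsilon^{-2}$ nor the presence of a logarithm can be avoided in Theorems 3.2 and 3.4. They do not determine the optimal power of the logarithm.

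**Remark 4.2.** The examples in (a)–(c) can be made asymptotically stable. Replacing $A$ by $A-\alpha I$ changes the state at time $t\le T$ by at most $\alpha T\bar H(t)^{1/2}$. It gives $\nu=2\alpha$ and allows $\kappa=\log4$. For small enough $\alpha>0$, an $\varepsilon$-accurate model of the damped system is therefore $2\varepsilon$-accurate for the lossless one. The lower bounds persist with the tolerances halved.

## 5. A computational framework

The model of Theorem 3.2 is obtained from adjoint solves with random imaginary shifts.

**Algorithm 5.1 (random reduced model for an energy output).**

*Input:* $A,B,D$ satisfying (2.1), a horizon $T$ and a tolerance $\varepsilon$.

1. Compute $a,b,L,K$ from (3.1).
2. For $k=1,\dots,K$, independently draw $\beta$ and $g$, and draw $\omega$ from (3.2).
3. For each draw, compute $w_0$ and $w_\omega$ from (2.4), and form

$$
\widetilde A_k=\begin{bmatrix}0&0&0\\0&0&\omega\\0&-\omega&0\end{bmatrix},\quad
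\widetilde B_k(t)=\begin{bmatrix}w_0(t)^{\mathsf T}\\ \operatorname{Re}w_\omega(t)^{\mathsf T}\\ \operatorname{Im}w_\omega(t)^{\mathsf T}\end{bmatrix}B,\quad
\widetilde M_k=\frac1{2K}\begin{bmatrix}1&0&L/\pi\\0&0&0\\L/\pi&0&0\end{bmatrix}.
$$

*Output:* $\widetilde A=\operatorname{diag}(\widetilde A_k)$, $\widetilde M=\operatorname{diag}(\widetilde M_k)$, and the stacked matrix $\widetilde B(t)$.

**Remark 5.2 (cost).** The offline stage takes $2K$ full-order adjoint solves, and the $r\times m$ function $\widetilde B(t)$ must be stored over the horizon. After that, one evaluation of the reduced state equation and its output takes $O(rm)$ operations. The method is therefore aimed at many-query or real-time use at moderate accuracy. We report no numerical experiments.

**Remark 5.3 (high probability).** The variables $Y_t^\pm(v)$ are products of two sub-Gaussian variables, and have sub-exponential norm $O(L\Lambda)$. By Bernstein's inequality [27, Theorem 2.8.1], an average of $K$ of them differs from its mean by more than $\varepsilon\Lambda/2$ with probability at most $2\exp(-K\varepsilon^2/(CL^2))$. Now multiply the order in Theorem 3.2 or 3.4 by $C\log(2N/\delta)$. With probability at least $1-\delta$, the stated bounds then hold for the absolute errors at any $N$ prescribed pairs of an input and a time, simultaneously.

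**Remark 5.4 (independence of the input).** The guarantees do not cover inputs chosen with knowledge of the draw, for example by optimizing over the reduced model. Some such restriction is unavoidable, because each draw is a deterministic model to which Theorem 4.1(a) applies.

## 6. Conclusion

Every energy output of an asymptotically stable linear system has a random, periodic LQO model with resets whose order depends on the system only through $\log\kappa$. For each fixed input, its root mean square error stays below a prescribed fraction of the peak energy at all times. Deterministic models, and random models with time-invariant linear state equations, can require an order proportional to $n$. For general quadratic outputs bounded by the energy, with error measured against the peak supplied energy, the optimal worst-case order of a linear-state model is $\Theta(\min\{n,\sqrt n/\varepsilon\})$ for small $\varepsilon$. Open questions include the optimal power of the logarithm, compact representations of $\widetilde B(t)$, and guarantees under limited feedback.

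## Appendix A. Proof of Theorem 3.4

**Step 1: an altered history.** Fix a horizon $T$. Put $\ell=\lceil\log_2(\nu_TT)\rceil$ and $h=2^{-\ell}T$, so that $\nu h\le1$. For $t\in[0,T)$ let

$$
t_j=2^{-j}T\lfloor2^jt/T\rfloor,\qquad j=0,\dots,\ell .
$$

Then $0=t_0\le\dots\le t_\ell\le t<t_\ell+h$. Define

$$
\hat v_t=\sum_{j=1}^\ell O_{t_j}\xi_j+\int_{t_\ell}^tO_sBu(s)\,ds,\qquad\xi_j=x(t_j)-e^{A(t_j-t_{j-1})}x(t_{j-1}). \tag{A.1}
$$

Since $x(0)=0$, the sum telescopes at each $\tau$. This gives

$$
\hat v_t(\tau)=De^{A(\tau-t_j)}x(t_j)\quad(t_j<\tau\le t_{j+1},\ j<\ell),\qquad\hat v_t(\tau)=v_t(\tau)\quad(\tau>t_\ell).
$$

Each of the $\ell$ intervals $(t_j,t_{j+1}]$ contributes at most $\|x(t_j)\|^2\le\bar H(t)$ to $\|\hat v_t\|_{\mathcal X}^2$. The interval $(t_\ell,t]$ contributes at most $\nu h\bar H(t)$. The part after $t$ contributes exactly $H(t)$. Hence

$$
\|\hat v_t\|_{\mathcal X}^2\le(\ell+2)\bar H(t),\qquad\|\hat v_t(\tau)\|^2\le\nu\bar H(t)\quad(\tau\le T).
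$$

Apply Lemma 3.1 with $\Lambda=(\ell+2)\bar H(t)$ and tolerance $\varepsilon'=\varepsilon/(8(\ell+2))$. Let $L'$ and $K'$ be the corresponding parameters in (3.1). We obtain

$$
\|\widehat Y_t^+(\hat v_t)-H(t)\|_{\rm rms}\le\frac\varepsilon8\,\bar H(t). \tag{A.2}
$$

**Step 2: a state-space realization.** Fix one copy of $(\omega,\Gamma)$ and $\eta\in\{0,\omega\}$. We compute $\Gamma(e^{i\eta(\cdot-t)}\hat v_t)$ using $\ell+1$ scalar registers.

For $1\le j\le\ell$, partition $[0,T)$ into intervals of length $2^{1-j}T$. On such an interval, with left end $p$ and midpoint $q$, reset register $j$ at time $p$ and let

$$
\dot\zeta^{(j)}=-i\eta\,\zeta^{(j)}+\mathbf 1_{t<q}\,e^{i\eta(q-t)}\,w_\eta(q)^{\mathsf T}e^{A(q-t)}Bu(t).
$$

If $t$ lies in the left half of the interval, then $t_j=t_{j-1}$ and $\xi_j=0$. In this case the register is not read. If $t$ lies in the right half, then $t_{j-1}=p$ and $t_j=q$. Variation of constants and (2.5) then give

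$$
\zeta^{(j)}(t)=e^{i\eta(q-t)}w_\eta(q)^{\mathsf T}\xi_j=\Gamma\big(e^{i\eta(\cdot-t)}O_{t_j}\xi_j\big).
$$

The last register obeys (2.6), is reset at the multiples of $h$, and is always read. By the proof of Lemma 2.2, it accounts for the integral in (A.1). The sum of the registers being read is therefore $\Gamma(e^{i\eta(\cdot-t)}\hat v_t)$.

The registers are real for $\eta=0$ and complex for $\eta=\omega$. Thus $\widehat Y_t^+(\hat v_t)$ is a quadratic form, with piecewise constant coefficients, in $3(\ell+1)K'$ real states.

**Step 3: all times.** Take $T=2T_0\lceil\log_2(6/\varepsilon)\rceil$. Then $\|e^{As}\|_2\le\varepsilon/6$ for $s\ge T/2$. Extend $u$ and $x$ by zero to negative times.

Run two copies of the model from Step 2. Restart the first at $0,T,2T,\dots$ and the second at $-T/2,T/2,\dots$. At each restart, reset all states of that copy and reuse its coefficients. At time $t$, read the copy whose latest restart $\sigma$ satisfies $T/2\le t-\sigma<T$. The combined model is $T$-periodic.

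The copy being read estimates the energy of

$$
x_\sigma(t)=x(t)-e^{A(t-\sigma)}x(\sigma),
$$

which is the response to the input after time $\sigma$. On $[\sigma,t]$ we have $\|x_\sigma\|^2\le4\bar H(t)$. By (A.2), the estimate therefore has root mean square error at most $\varepsilon\bar H(t)/2$. Moreover,

$$
\big|\,\|x(t)\|^2-\|x_\sigma(t)\|^2\big|\le\frac\varepsilon6\bar H(t)^{1/2}\cdot3\bar H(t)^{1/2}=\frac\varepsilon2\bar H(t).
$$

Adding the two errors proves the bound.

Finally, $\|e^{At}\xi\|^2\ge e^{-\nu t}\|\xi\|^2$ implies $\kappa\ge\log4$. Hence $\nu_TT=2\kappa\lceil\log_2(6/\varepsilon)\rceil$, and both $\ell+2$ and $L'$ are $O(\log(\kappa/\varepsilon))$. The order is

$$
6(\ell+1)K'=O\big((\ell+2)^3L'^2\varepsilon^{-2}\big)=O\big(\varepsilon^{-2}\log^5(\kappa/\varepsilon)\big).\qquad∎
$$

## Appendix B. Proof of Theorem 4.1(b)–(d)

We take $\varepsilon_0=1/1200$. We use Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, Fano's inequality and the capacity of the Gaussian channel; see [6]. For (4.1), write $\Omega=\operatorname{diag}(\omega_j)$.

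**Lemma B.1.** *Let a random index $\iota$ and random inputs $u^+,u^-$ be jointly independent of an $\varepsilon$-accurate linear-state model. Let $t$ be a time in its horizon that is determined by $\iota$. Suppose that there are constants $\mu\in\mathbb R$ and $\gamma,\Lambda>0$, with $\varepsilon\le\gamma/(10\Lambda)$, such that for both signs*

$$
\mathbb P\big(\pm(y^\pm(t)-\mu)\ge\gamma,\ \ \bar S^\pm(t)\le\Lambda\big)\ge0.9 .
$$

*Then the total variation distance between the conditional laws of $z^+(t)$ and $z^-(t)$, given the model and $\iota$, has expectation at least $3/4$.*

*Proof.* For a fixed input and time with $\bar S(t)\le\Lambda$, Chebyshev's inequality gives $\mathbb P(|y-\tilde y|\ge\gamma)\le0.01$. Therefore $\mathbb P(\tilde y^+>\mu)\ge0.89$ and $\mathbb P(\tilde y^->\mu)\le0.11$. Given the model and $\iota$, the event $\tilde y>\mu$ is determined by $z(t)$. ∎

### B.1. Proof of (b)

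We may assume that $r\le k$. Put $\delta=6\sqrt k$ and $R=k\delta$. After shortening the horizon, we may also assume that $T$ is a multiple of $8\pi$ and that $T\ge4R$.

Let $p$ be the characteristic polynomial of $-\widetilde A$, with roots $\lambda_1,\dots,\lambda_r$. The state $z(T)$ is determined by the inner products of $u$ with the space $\mathcal K\subset\mathcal L_2(0,T)$ of real solutions of $p(d/ds)f=0$. Call $j\in\{1,\dots,k\}$ *good* if $|j-\operatorname{Im}\lambda_l|\ge1/2$ for all $l$. At most $r$ indices are not good. Let $\mathcal I=[T/4,3T/4]$.

**Step 1: good frequencies are almost invisible.** We claim that, for good $j$ and $f\in\mathcal K$,

$$
\Big|\int_{\mathcal I}f(s)\cos(js)\,ds\Big|\le\sqrt{11R}\,\|f\|_{\mathcal L_2(0,T)}. \tag{B.1}
$$

Use the Fourier transform $\hat f(\eta)=\int f(s)e^{i\eta s}ds$. The triangle function $\Delta(\tau)=\delta^{-1}(1-|\tau|/\delta)_+$ satisfies $0\le\hat\Delta(\eta)\le\min\{1,4/(\delta\eta)^2\}$. Define

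$$
(F_lf)(s)=f(s)-c_l\int\Delta(\tau)e^{-i\tau\operatorname{Im}\lambda_l}f(s+\tau)\,d\tau,\qquad c_l^{-1}=\int\Delta(\tau)e^{\tau\operatorname{Re}\lambda_l}d\tau\ge1 .
$$

The operator $F_l$ annihilates $e^{\lambda_ls}$ and lowers the degree of any polynomial multiple of it. These operators commute, so $F=F_1\cdots F_r$ annihilates every solution of $p(d/ds)f=0$ on $\mathbb R$.

Write $(Ff)(s)=\int f(s+\tau)\,d\mathfrak m(\tau)$. The measure $\mathfrak m$ is supported in $[-R,R]$, and its Fourier transform is

$$
\varphi(\eta)=\prod_l\big(1-c_l\hat\Delta(\eta-\operatorname{Im}\lambda_l)\big)\in[0,1].
$$

For good $j$ we have $\varphi(j)\ge1-16r/\delta^2\ge1/2$. Since $\varphi$ has exponential type at most $R$ and is bounded by one, Bernstein's inequality for entire functions gives $|\varphi'|\le R$.

Let $g_0(s)=e^{-ijs}\mathbf 1_{\mathcal I}(s)$ and $g_1=(\mathfrak m*g_0)/\varphi(j)$. The function $g_1$ is supported in $[0,T]$, and $\int fg_1=\varphi(j)^{-1}\int(Ff)g_0=0$. By Plancherel's theorem,

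$$
\|g_0-g_1\|_{\mathcal L_2}^2\le\frac1{2\pi}\int\frac4{(\eta-j)^2}\cdot4\min\{1,R^2(\eta-j)^2\}\,d\eta=\frac{32R}\pi\le11R .
$$

Now (B.1) follows by Cauchy–Schwarz and taking real parts.

**Step 2: signal and noise.** The input $u_j=(4/T)\cos(js)\mathbf 1_{\mathcal I}(s)$ produces a unit state at time $T$. Its response has norm at most $1$ at the multiples of $2\pi$. By Bessel's inequality, the norm is at most $1+4\pi/T\le3/2$ at all times.

Let $\mathcal V\subset\mathcal L_2(0,T)$ be a finite-dimensional space containing $u_1,\dots,u_k$. Let $u^-$ be a centered Gaussian element of $\mathcal V$ with covariance $\sigma^2I$, where $\sigma^2=1/(640kT)$.

The response to $u^-$ is a conditional expectation of the response $X$ to white noise of intensity $\sigma^2$, given the coordinates of the noise in $\mathcal V$. The process $e^{-i\Omega t}X(t)$ is a martingale with $\mathbb E\|X(T)\|^2=\sigma^2kT$. The inequalities of Jensen and Doob give $\mathbb E\,\bar H^-(T)\le4\sigma^2kT=1/160$. Thus, with probability at least $0.9$, the response to $u^-$ has norm at most $1/4$ throughout.

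Choose $j$ uniformly and independently, and put $u^+=u^-+u_j$. On the event just described, $H^-(T)\le1/16$, $H^+(T)\ge9/16$ and $\bar S^\pm(T)\le4$. So Lemma B.1 applies with $\iota=j$, $\mu=5/16$, $\gamma=1/4$ and $\Lambda=4$.

**Step 3: comparison.** Let $P_{\mathcal W}$ denote the orthogonal projection onto a subspace $\mathcal W$. For inputs in $\mathcal V$, the state $z(T)$ is determined by their projection onto $\mathcal K_{\mathcal V}=P_{\mathcal V}\mathcal K$. By Pinsker's inequality, the conditional distance in Lemma B.1 is at most $\|P_{\mathcal K_{\mathcal V}}u_j\|/(2\sigma)$.

Let $\mathcal V$ increase through a fixed sequence of spaces with dense union. Since $\mathcal K$ is finite-dimensional, $P_{\mathcal K_{\mathcal V}}\to P_{\mathcal K}$. For good $j$, (B.1) bounds the limit of the last expression by

$$
\frac{2\sqrt{11R}}{\sigma T}=2\sqrt{\frac{7040\,Rk}{T}}\le\frac14,
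$$

provided that $T\ge Ck^{5/2}$. The distances are bounded by one, so the reverse Fatou lemma gives $3/4\le r/k+1/4$. Hence $r\ge k/2=n/4$. ∎

### B.2. Proof of (c)

Let $k$ be the largest power of two with $2k\le n$. By decreasing $c_0$, we may assume that $k\ge720$ and $r\le k$. Take $\omega_j=2kj^2+j$. Then

$$
\omega_p+\omega_s=\omega_q+\omega_l\quad\Longrightarrow\quad\{p,s\}=\{q,l\}. \tag{B.2}
$$

Indeed, reduction modulo $2k$ gives $p+s=q+l$, and then $p^2+s^2=q^2+l^2$.

Let the output be $y=x^*Zx$. Here $Z$ is either the identity or the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm k^{-1/2}$. For the input $u_\xi$ and $\theta\in[0,2\pi]$, (4.2) gives

$$
y(2\pi+\theta)=\xi^*Z_\theta\xi,\qquad Z_\theta=e^{-i\Omega\theta}Ze^{i\Omega\theta},\qquad\bar S\le\|\xi\|^2 .
$$

The state $z(2\pi)$ consists of $r$ real-linear functionals of $\xi$. Hence it, and every later state, is a function of $U^*\xi$. Here $U\in\mathbb C^{k\times r}$ has orthonormal columns and depends only on the model.

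Put $\gamma_0=\max\{600\varepsilon,\sqrt{180/k}\}\le1/2$. Choose $\theta$ uniformly. Given $\theta$, let $\xi^\pm$ be centered circular complex Gaussian vectors with covariance $(I\pm\gamma_0Z_\theta)/k$. Their outputs have mean $\operatorname{tr}Z/k\pm\gamma_0$ and variance at most $9/(4k)$. Also $\mathbb E\|\xi^\pm\|^2\le3/2$. By the inequalities of Chebyshev and Markov, Lemma B.1 applies with $\iota=\theta$, $\mu=\operatorname{tr}Z/k$, $\gamma=\gamma_0/2$ and $\Lambda=30$.

Given the model and $\theta$, the vectors $\sqrt k\,U^*\xi^\pm$ have covariance $I\pm X$, where $X=\gamma_0U^*Z_\theta U$ and $\|X\|_2\le1/2$. Their divergences from the standard complex Gaussian are

$$
\pm\operatorname{tr}X-\log\det(I\pm X)\le\|X\|_{\mathsf F}^2 .
$$

Lemma B.1, Pinsker's inequality and the triangle inequality therefore give

$$
\frac34\le\sqrt2\,\gamma_0\,\big(\mathbb E\|U^*Z_\theta U\|_{\mathsf F}^2\big)^{1/2}. \tag{B.3}
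$$

If $Z=I$, the expectation equals $r$. Thus $r\ge9/(32\gamma_0^2)$, which is the claim for the energy.

For the Hadamard matrix, put $\Pi=UU^*$. Then

$$
\|U^*Z_\theta U\|_{\mathsf F}^2=\sum_{p,q,s,l}\Pi_{pq}Z_{qs}\Pi_{sl}Z_{lp}\,e^{i\theta(\omega_p+\omega_s-\omega_q-\omega_l)} .
$$

By (B.2), the average over $\theta$ is at most

$$
\frac1k\big((\operatorname{tr}\Pi)^2+\|\Pi\|_{\mathsf F}^2\big)\le\frac{2r^2}k .
$$

Now (B.3) gives $r\ge3\sqrt k/(8\gamma_0)$, as required. ∎

### B.3. Proof of (d)

We build $N$ subsystems that release their energy at well-separated times. For $j=1,\dots,N$, let $n_j=300j^2$ and

$$
\mathcal W_j=\{p(\tau)e^{-\tau/2}:\deg p\le n_j\}\subset\mathcal L_2(0,\infty).
$$

Let $A_j=d/d\tau$ on $\mathcal W_j$. It generates the left shift, and $2\langle A_jf,f\rangle=-f(0)^2$. Take $A=\bigoplus_jA_j$ and $B=I$.

In an orthonormal basis ordered by degree, $A_j$ is triangular with diagonal entries $-1/2$. Thus $-(A_j+A_j^{\mathsf T})$ has rank one and trace $n_j+1$, and so $\nu=n_N+1$. It also follows that the nilpotent part of $A_j$ has norm at most $n_j+1$. Therefore

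$$
\|e^{A_j\theta}\|_2\le e^{-\theta/2}\big(1+(n_j+1)\theta\big)^{n_j}.
$$

We can thus take $T_0=O(n_N\log n_N)$, which gives $\kappa\le CN^5$.

Let $\xi_j$ be the unit vector in the $j$th summand that is proportional to $\tau^{n_j}e^{-\tau/2}$. Then $\|e^{A\theta}\xi_j\|^2=\mathbb P(G_j>\theta)$, where $G_j$ has a gamma distribution with mean and variance $2n_j+1$. For $l=1,\dots,N$, set $\theta_l=600(l+\frac12)^2+1$. Then $|\theta_l-\mathbb E\,G_j|\ge300j$, so Chebyshev's inequality gives

$$
\|e^{A\theta_l}\xi_j\|^2\ge0.99\quad(j>l),\qquad\|e^{A\theta_l}\xi_j\|^2\le0.01\quad(j\le l). \tag{B.4}
$$

Put $h=1/\nu$ and $T=h+\theta_N$, so that $\nu T\le CN^4$. For a vector $\xi$, use the input that produces $x(t)=t\xi/h$ on $[0,h]$ and vanishes afterward. This input is linear in $\xi$, and it gives $\bar S\le2\|\xi\|^2$. Choose $j$ uniformly, and take

$$
\xi=\xi_j+\frac1{100\sqrt N}\sum_{l=1}^Ng_l\xi_l,
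$$

where the $g_l$ are independent standard Gaussians.

With probability at least $0.99$, the noise term has norm at most $0.1$. In that case $\bar S\le3$. By (B.4), the energy at time $h+\theta_l$ is then at least $0.79$ if $j>l$, and at most $0.04$ if $j\le l$. Hence, for each pair $(j,l)$, comparing $\tilde y(h+\theta_l)$ with $0.4$ decides whether $j>l$ with error probability at most $0.02$. This decision uses only $l$, the model and $z(h)$.

Given the more significant binary digits of $j-1$, the next digit is decided by one such comparison. By Fano's inequality, each digit has entropy at most $0.15$ bits, conditionally on the earlier digits, the model and $z(h)$. By the chain rule, the mutual information between $j$ and $z(h)$, given the model, is at least $0.85\log_2N$.

We may assume that $r\le N$. Given the model, $z(h)$ is a function of $r$ orthonormal coordinates of $\xi$ in the span of $\xi_1,\dots,\xi_N$. In each coordinate the signal has second moment $1/N$, and the independent Gaussian noise has variance $10^{-4}/N$. The mutual information is therefore at most

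$$
\frac r2\log_2(1+10^4)\le6.65\,r .
$$

It follows that $r\ge\frac18\log_2N$. ∎
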